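# Asymptotically Optimal Kantorovich Criteria for Newton's Method on Riemannian Manifolds with Values in a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Li proved that Robinson's Newton method for an inclusion $f(p)\in K$ on a complete Riemannian manifold converges if the normalized initial residual is at most $1/(2L)$, where $L$ is the normalized Lipschitz constant of $Df$. We determine how far this bound can be raised when the center Lipschitz constant $L_0$ is known and $L/L_0\to\infty$. In Euclidean spaces the best bound has order $1/L_0$. Over all complete manifolds it has order $(L_0L)^{-1/2}$ for every closed convex cone $K\ne\mathbb R^n$, so the center condition alone gives no convergence criterion. For $K=\{0\}$ or an orthant, with $n\ge2$, the best bound is asymptotic to $(2\tau/(L_0L))^{1/2}$, where $\tau=\tan(\tau/2)=2.331\ldots$. For one equation or one inequality, $\tau$ is replaced by $\pi$. Over Hadamard manifolds the order is $(\log(L/L_0)/(L_0L))^{1/2}$ if $K$ has empty interior, and $1/L_0$ if $K$ is a half-space.

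## 1. INTRODUCTION

Kantorovich's theorem guarantees the convergence of Newton's method when the initial residual is small compared with the reciprocal of a Lipschitz constant. Robinson [8] carried it over to inclusions in a cone, and Ferreira and Svaiter [5] to vector fields on manifolds. Wang, Huang and Li [9] combined the two settings by considering the problem

$$f(p)\in K. \tag{1.1}$$

Here $M$ is a complete connected Riemannian manifold, $f:M\to\mathbb R^n$ is $C^1$, and $K$ is a nonempty closed convex cone. We give $\mathbb R^n$ the Euclidean norm and always assume $K\neq\mathbb R^n$.

**Algorithm 1.1** ([9]). Given $p_k$, let $v_k$ be the element of least norm of
$$\Lambda(p_k):=\{v\in T_{p_k}M\mid f(p_k)+Df(p_k)v\in K\},$$
and put $p_{k+1}=\exp_{p_k}v_k$.

Let $W_pv:=Df(p)v-K$ and $\|W_p^{-1}\|:=\sup_{\|z\|\le1}d(0,W_p^{-1}z)$. We always assume that $W_{p_0}$ is onto, and we put
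$$\xi:=\|W_{p_0}^{-1}\|\,d(f(p_0),K). \tag{1.2}$$
Write $P_c$ for parallel transport along a geodesic $c$, and $l(c)$ for its length. For constants $0<L_0\le L$, the two conditions of [9, Definition 3.1] take the form

$$\|W_{p_0}^{-1}\|\,\|Df(p)P_c-Df(p_0)\|\le L_0\,l(c)\quad\text{for geodesics $c$ from $p_0$ to $p$}, \tag{1.3}$$

$$\|W_{p_0}^{-1}\|\,\|Df(p')P_c-Df(p)\|\le L\,l(c)\quad\text{for geodesics $c$ from $p$ to $p'$}. \tag{1.4}$$

The first is the center Lipschitz condition. By [9, Corollary 4.1], the algorithm converges if $L\xi\le1/2$.

Later work has relaxed criteria of this kind. Argyros and George [1] refined the majorizing sequences of [9], and Ferreira [4] gave an affine invariant analysis of cone inclusions in Banach spaces. For equations in Banach spaces, Argyros and Hilout [2] obtained the criterion
$$\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\xi\le4,$$
which becomes $L_0L\xi^2\le4-o(1)$ as $L/L_0\to\infty$. In Banach spaces this order is not optimal: the center condition alone gives convergence when $L_0\xi$ is below an absolute constant (Gutiérrez and Hernández [6]).

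Our aim is to find the limit of such improvements on manifolds. Let $b_R=b_R(K,L_0,L)$ be the supremum of the numbers $b$ with the following property: whenever (1.3) and (1.4) hold on $M$ and $\xi\le b$, Algorithm 1.1 is well-defined and converges to a solution. Here $M$ ranges over all complete manifolds of finite dimension. Define $b_H$ and $b_E$ in the same way for Hadamard manifolds and Euclidean spaces, so that $b_R\le b_H\le b_E$.

Let $\tau=2.331\ldots$ be the root of $\tan(\tau/2)=\tau$ in $(0,\pi)$. Say that $K$ satisfies the *angle condition* if its polar cone $K^\circ$ contains two unit vectors at angle $\pi-\tau$. This holds whenever $K^\circ$ contains two orthogonal unit vectors. In particular, for $n\ge2$ it holds for $\{0\}$ and for all self-dual cones. We prove the following as $L/L_0\to\infty$.

| Manifolds | Cone | Threshold |
|---|---|---|
| complete | any | $2\tau-o(1)\le L_0Lb_R^2\le2\pi+o(1)$ |
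| complete | angle condition | $L_0Lb_R^2\to2\tau=4.662\ldots$ |
| complete | hyperplane or half-space | $L_0Lb_R^2\to2\pi$ |
| Hadamard | empty interior | $1-o(1)\le L_0Lb_H^2/\log(L/L_0)\le2+o(1)$ |
| Hadamard | hyperplane | $L_0Lb_H^2/\log(L/L_0)\to2$ |
| Hadamard | half-space | $1/24\le L_0b_H\le1/2$ |
| Euclidean | any | $1/7\le L_0b_E\le1/2$ |

The last row is a routine variant of [6], included for comparison. Thus the order in [2], which is not optimal in linear spaces, is optimal on manifolds, although the constant $4$ is not. The upper bounds in the first five rows come from solvable problems on which the algorithm falls into a cycle of period two.

## 2. NOTIONS AND PRELIMINARIES

We write $B(p,r)$ for an open ball and $t_+=\max\{t,0\}$. A condition holds *on a set* if it holds for the geodesics contained in that set. If $f$ is $C^2$, integration along geodesics shows that $\|W_{p_0}^{-1}\|\|D^2f\|\le L$ implies (1.4).

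A Hadamard manifold is complete, simply connected and nonpositively curved. On such a manifold $\exp_p$ is a diffeomorphism with $1$-Lipschitz inverse, and $d(p,\cdot)$ is convex, so that balls are convex (see [3]).

Let $S$ be the set of unit vectors of $K^\circ$, and put $a_y:=\operatorname{grad}\langle y,f\rangle$ for $y\in S$. The next lemma is standard duality.

**Lemma 2.1.** *$W_p$ is onto if and only if $a_y(p)\ne0$ for all $y\in S$. In that case*
$$\|W_p^{-1}\|=\max_{y\in S}\frac1{\|a_y(p)\|},\qquad s:=d(0,\Lambda(p))=\max_{y\in S}\frac{\langle y,f(p)\rangle_+}{\|a_y(p)\|}. \tag{2.1}$$
*If $s>0$ and $y$ attains the second maximum, then the element of least norm of $\Lambda(p)$ is $-s\,a_y(p)/\|a_y(p)\|$.*

*Proof.* By strict separation, the compact convex set $\{z+Df(p)v\mid\|v\|\le t\}$ misses $K$ if and only if $\langle y,z\rangle>t\|a_y(p)\|$ for some $y\in S$. This gives the first assertion and (2.1). The element $v$ of least norm satisfies $\|v\|=s$ and $\langle a_y,v\rangle\le-\langle y,f(p)\rangle=-s\|a_y\|$, which determines it. ∎

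Multiplying $f$ by a positive constant changes neither the algorithm nor (1.2)–(1.4). Hence we assume $\|W_{p_0}^{-1}\|=1$, so that $\mu_y:=\|a_y(p_0)\|\ge1$ on $S$. Put
$$h:=L_0\xi,\qquad B:=B(p_0,2\xi),\qquad \omega:=\frac L{1-2h},\qquad s_k:=\|v_k\|.$$
If some $s_k$ is zero, the sequence stops at a solution. We disregard this trivial case.

For the rest of this section, suppose that $h\le1/7$ and that (1.3) holds on $B$. Let $X_y:=a_y/\|a_y\|$. If $p\in B$ and $c$ is a minimizing geodesic from $p_0$ to $p$, then
$$\|a_y(p)-P_ca_y(p_0)\|\le L_0d(p_0,p)\le2h,\qquad\|X_y(p)-P_cX_y(p_0)\|\le4h. \tag{2.2}$$
Thus $\|a_y\|\ge1-2h$ on $B$, and the algorithm is defined at every point of $B$. If (1.4) also holds on $B$, then $X_y$, read in a parallel frame along a unit speed geodesic in $B$, is $\omega$-Lipschitz.

Let $c_k(t):=\exp_{p_k}(tv_k/s_k)$ for $0\le t\le s_k$. Since $f(p_k)+Df(p_k)v_k\in K$,
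$$\langle y,f(p_{k+1})\rangle\le\int_0^{s_k}\big(\langle a_y,c_k'\rangle(t)-\langle a_y,c_k'\rangle(0)\big)\,dt\quad\text{for each }y\in S. \tag{2.3}$$
Using (2.1), and (1.3) along $c_0$, we get
$$s_0\le\xi,\qquad s_1\le\frac{L_0s_0^2}{2(1-h)}\le hs_0. \tag{2.4}$$

Fix $q$ with $0<q\le(1-3h)/(1-2h)$. Call an index $k\ge1$ *admissible* if $p_0,\dots,p_k$ are defined and lie in $B$, and $s_{j+1}\le qs_j$ for $1\le j<k$. The index $1$ is admissible.

**Lemma 2.2.** (i) *If $k$ is admissible, then $\sum_{j=1}^ks_j\le s_1/(1-q)\le s_0/2$. Hence $c_k$ stays within distance $3\xi/2$ of $p_0$. Moreover,*
$$s_{k+1}\le\frac{I_k+4hs_k}{1-2h},\qquad I_k:=\max_{y\in S}\Big(\int_0^{s_k}\big(\langle X_y,c_k'\rangle(t)-\langle X_y,c_k'\rangle(0)\big)dt\Big)_+. \tag{2.5}$$

(ii) *If $s_{k+1}\le qs_k$ for every admissible $k$, then $\{p_k\}$ is well-defined and converges to a solution of (1.1). If in addition (1.4) holds on $B$, the convergence is quadratic, in the sense that $s_{k+1}\le\omega s_k^2/2$.*

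*Proof.* The first estimate follows from (2.4) and $1-q\ge h/(1-2h)$. By (2.2), $\|a_y-\mu_yX_y\|\le2h$ on $B$. So the right side of (2.3) is at most $\mu_yI_k+4hs_k$. Dividing by $\|a_y(p_{k+1})\|\ge\mu_y-2h$ gives (2.5).

In (ii), every index is admissible by induction, so $\sum s_k<\infty$ and $\{p_k\}$ converges. Passing to the limit in $f(p_k)+Df(p_k)v_k\in K$ shows that the limit is a solution. Under (1.4), the right side of (2.3) is at most $Ls_k^2/2$. ∎

## 3. CONVERGENCE CRITERIA

### 3.1. Complete manifolds

The usual estimate $s_{k+1}\le\omega s_k^2/2$ gives a contraction only when $\omega s_1<2$, which corresponds to the constant $4$ of [2]. We improve on it by using that $a_y$ has almost constant length, so that it can change substantially only by rotating. For $\theta\in[0,\pi]$ define
$$G_\theta(x):=\int_0^x\big(\cos((\theta-t)_+)-\cos\theta\big)\,dt.$$

**Lemma 3.1.** *Let $T=\tau$ and $\theta\in[0,\pi]$, or let $T=\pi$ and $\theta\in\{0,\pi\}$. Then*
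$$G_\theta(x)\le x-\tfrac13x(1-x/T)\quad\text{for each }x\in[0,T].$$

*Proof.* For $T=\pi$, use $G_0=0$, $G_\pi(x)=x-\sin x$ and $\sin x\ge\frac2\pi\min\{x,\pi-x\}$.

Let $T=\tau$, and note that $1-\cos\tau=\tau\sin\tau$. For $\theta\ge\tau$,
$$G_\theta(\tau)=(1-\cos\tau)\sin\theta+(\sin\tau-\tau)\cos\theta\le\sqrt{(1-\cos\tau)^2+(\tau-\sin\tau)^2}=\tau.$$
For $\theta\le\tau$ we have $G_\theta(\tau)=\sin\theta+\tau-\theta-\tau\cos\theta$, whose derivative in $\theta$ is $(\tau-\tan(\theta/2))\sin\theta\ge0$. Hence $G_\theta(\tau)\le\tau$ for all $\theta$.

Also $G_\theta(x)\le x^2/2$, which settles the case $x\le1$. For $1\le x\le\tau$, convexity of $G_\theta$ gives
$$x-G_\theta(x)\ge\frac{\tau-x}{2(\tau-1)}\ge\tfrac13x(1-x/\tau).\qquad∎$$

**Theorem 3.1.** *Let $T=\pi$ if $K$ is a hyperplane or a half-space, and $T=\tau$ otherwise. Suppose that (1.3) and (1.4) hold on $B(p_0,2\xi)$ and that*
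$$L_0L\xi^2\le2T(1-24L_0\xi). \tag{3.1}$$
*Then Algorithm 1.1 is well-defined and converges quadratically to a solution of (1.1).*

*Proof.* By (3.1), $h<1/24$. Take $q=(1-3h)/(1-2h)$ and let $k$ be admissible. By (2.4) and (3.1),
$$\omega s_k\le\omega s_1\le\frac{T(1-24h)}{(1-h)(1-2h)}\le T(1-21h).$$
For $y\in S$, the angle $\theta(t)$ between $X_y$ and $c_k'(t)$ is $\omega$-Lipschitz. Thus the integral in (2.5) is at most $G_{\theta(0)}(\omega s_k)/\omega$. If $K$ is a hyperplane or a half-space, then $K^\circ$ lies in a line, and $\theta(0)\in\{0,\pi\}$ by Lemma 2.1.

In all cases Lemma 3.1 gives $I_k\le(1-7h)s_k$. Hence $s_{k+1}\le qs_k$ by (2.5), and Lemma 2.2 applies. ∎

### 3.2. Hadamard manifolds

Let $M$ be a Hadamard manifold. Let $X$ be a unit vector field on an open ball $B$ which is $1$-Lipschitz with respect to parallel transport. Denote by $\sigma_p$ the integral curve of $-X$ starting at $p$, and put $z_p(x):=\exp_p^{-1}\sigma_p(x)$.

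If $\gamma$ is a unit speed geodesic starting at $p$, then, as long as $\gamma$ and $\sigma_p$ stay in $B$,
$$\|z_p(\delta)-\delta\gamma'(0)\|\le d(\sigma_p(\delta),\gamma(\delta))\le\int_0^\delta e^{\delta-x}\|\gamma'(x)+X(\gamma(x))\|\,dx. \tag{3.2}$$
The first inequality holds because $\exp_p^{-1}$ is $1$-Lipschitz. For the second, the first variation formula shows that $D(x):=d(\sigma_p(x),\gamma(x))$ satisfies $D'\le D+\|\gamma'+X(\gamma)\|$ almost everywhere.

**Lemma 3.2.** *For all $q,\eta\in(0,1)$ there is $E_0=E_0(q,\eta)>0$ with the following property. Let $c:[0,s]\to B$ be a unit speed geodesic whose closed $s$-neighborhood lies in $B$, with $c'(0)=X(c(0))$. Suppose that $0<E\le E_0$ and*
$$\|z_p(\delta)/\delta+X(p)\|\le E\quad\text{for all $p$ on $c$ and }0<\delta\le\min\{1,s\}. \tag{3.3}$$
*Then $\varphi(t):=\|c'(t)-X(c(t))\|\le\eta$ for $0\le t\le\min\{s,q\log(1/E)\}$.*

*Proof.* Clearly $\varphi(t)\le t$. Applying (3.2) to $\gamma(x)=c(t-x)$ gives
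$$\varphi(t)\le E+\frac1\delta\int_0^\delta e^{\delta-x}\varphi(t-x)\,dx\quad\text{for }0<\delta\le\min\{1,t\}. \tag{3.4}$$
Choose $\alpha\in(0,1)$ with $(1+2\alpha)q<1-\alpha$. The mean
$$\frac1\delta\int_0^\delta e^{\delta-(2+\alpha)x}dx=1-\frac{\alpha\delta}2+O(\delta^2)$$
is at most $1$ on some interval $0<\delta\le\delta_0$ with $\delta_0\le1$. Put
$$\kappa:=\frac\alpha{2e^2},\qquad t_0:=\frac{2E}{\kappa\delta_0},\qquad\Psi(t):=t_0^{1-\alpha}t^\alpha e^{(1+\alpha)t}.$$
Then $\varphi<\Psi$ for $0<t\le t_0$.

For $t\ge t_0$, take $\delta=\min\{t,\delta_0\}$, so that $e^t\delta\ge\delta_0t$. For $0\le x\le\delta$ we have $(t-x)^\alpha\le t^\alpha-\alpha t^{\alpha-1}x$ and $e^{\delta-(2+\alpha)x}\ge e^{-2}$. Therefore
$$\frac1\delta\int_0^\delta e^{\delta-x}\Psi(t-x)\,dx\le\Psi(t)-\kappa t_0^{1-\alpha}t^{\alpha-1}e^t\delta\le\Psi(t)-2E.$$
By (3.4), there is no first positive time at which $\varphi=\Psi$. Hence $\varphi(t)\le\Psi(t)\le t_0^{1-\alpha}e^{(1+2\alpha)t}$. For $t\le q\log(1/E)$ this is at most $C(q)E^{1-\alpha-(1+2\alpha)q}$, which tends to $0$ with $E$. ∎

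**Theorem 3.2.** *Let $m=2$ if $K$ is a hyperplane and $m=1$ otherwise, and let $0<\beta<m$. There is a number $N=N(\beta,m)$ with the following property. If $M$ is a Hadamard manifold, (1.3) and (1.4) hold on $B(p_0,2\xi)$, $L/L_0\ge N$, and*
$$L_0L\xi^2\le\beta\log(L/L_0),$$
*then Algorithm 1.1 is well-defined and converges quadratically to a solution of (1.1).*

*Proof.* All terms $o(1)$ refer to $L/L_0\to\infty$ and depend only on $L/L_0$, $\beta$ and $m$. We have
$$h\le\bar h:=\big(\beta(L_0/L)\log(L/L_0)\big)^{1/2}=o(1).$$
Fix $q\in(1/2,1)$ with $\beta<q^2m$. Lemma 2.2 applies with this $q$ when $L/L_0$ is large.

Let $k$ be admissible. By Lemma 2.1, $c_k'(0)=X(p_k)$, where $X=-X_y$ for some $y\in S$. The closed $s_k$-neighborhood of $c_k$ lies in $B$, since $s_k\le h\xi$. In the first two steps we multiply all distances by $\omega$, so that $X$ is $1$-Lipschitz, and verify (3.3) for $c=c_k$ with
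$$\log(1/E)=(m/4+o(1))\log(L/L_0). \tag{3.5}$$

*Step 1: any cone.* By (2.2), $\|a_y\|$ lies between $\mu_y-2h$ and $\mu_y+2h$ on the convex set $B$. The curve $\sigma_p$ is a unit speed gradient line of $\langle y,f\rangle$. Comparing the increase of this function along $\sigma_p$ and along the chord gives $\|z_p(x)\|\ge(1-4h)x$.

The vectors $z_p(x/2)$ and $z_p(x)-z_p(x/2)$ have length at most $x/2$. So the parallelogram law yields
$$\Big\|\frac{z_p(x/2)}{x/2}-\frac{z_p(x)}x\Big\|\le\sqrt{8h}.$$
Also, (3.2) with $\gamma'(0)=-X(p)$ gives $\|z_p(x)/x+X(p)\|\le x$ for $x\le1$. Halving $j$ times, we obtain (3.3) with $E=j\sqrt{8\bar h}+2^{-j}$. The choice $j=\lceil\log_2(1/\bar h)\rceil$ gives (3.5) with $m=1$. (This summation over scales is in the spirit of John [7].)

*Step 2: $K^\circ$ contained in a line.* Here $v_0/s_0=\pm X(p_0)$. Let $p$ lie on $c_k$. Then
$$\|\exp_{p_0}^{-1}p-v_0\|\le d(p,p_1)\le\frac{s_1}{1-q}\le\min\Big\{\frac{s_0}2,\frac{hs_0}{1-q}\Big\}.$$
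So $p\ne p_0$, and the unit speed geodesic $\gamma$ from $p_0$ through $p$ satisfies $\|\gamma'(0)-v_0/s_0\|\le2h/(1-q)$. By (2.2), with the same sign as above,
$$\|X\mp\gamma'\|\le4h+\frac{2h}{1-q}\quad\text{along $\gamma$ in $B$}. \tag{3.6}$$
Restart $\gamma$ at $p$, orient it so that its velocity is close to $-X$, and apply (3.2). This gives (3.3) with $E=3(4+2/(1-q))\bar h$, and hence (3.5) with $m=2$.

*Step 3: contraction.* Return to the original distances and put $t_*:=q\log(1/E)/\omega$. By Lemma 3.2, $\|c_k'(t)-X(c_k(t))\|=o(1)$ for $t\le\min\{s_k,t_*\}$. By (2.2), for each $y'\in S$ the function $\langle X_{y'},X\rangle$ varies by at most $16h$ on $B$. So each integrand in (2.5) is $o(1)$ for $t\le t_*$. It is at most $2$ for all $t$.

By (2.4), (3.5) and $\beta<q^2m$, for large $L/L_0$,
$$\omega s_k\le(\beta/2+o(1))\log(L/L_0)\le2q\,\omega t_*.$$
Therefore
$$I_k\le o(1)s_k+2(s_k-t_*)_+\le(2-1/q+o(1))s_k.$$
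Since $2-1/q<q$, (2.5) gives $s_{k+1}\le qs_k$ for large $L/L_0$. Lemma 2.2 completes the proof. ∎

In two cases the center condition is enough.

**Proposition 3.1.** *Suppose that (1.3) holds on $B(p_0,2\xi)$. Algorithm 1.1 is well-defined and converges to a solution in each of the following cases:*

(i) *$M$ is Euclidean and $L_0\xi\le1/7$;*

(ii) *$M$ is a Hadamard manifold, $K$ is a half-space and $L_0\xi\le1/24$.*

*Proof.* (i) Here $c_k'$ is constant, so the integrand in (2.3) is at most $4h$ by (2.2). For admissible $k$ this gives $s_{k+1}\le4hs_k/(1-2h)$, and Lemma 2.2 applies with $q=(1-3h)/(1-2h)$.

(ii) Take $q=1/2$ and let $k$ be admissible. The set $S$ is a single point $y$, and $X=-X_y$ satisfies $X(p_0)=v_0/s_0$. The proof of (3.6) uses only (1.3). It gives $\|X-\operatorname{grad}r\|\le8h$ on $c_k$, where $r=d(p_0,\cdot)$.

Since $r\circ c_k$ is convex, $\|c_k'-\operatorname{grad}r\|$ is nonincreasing. Hence $\|c_k'-X\|\le16h$. The integrand in (2.5) equals $\|c_k'-X\|^2/2$, so
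$$s_{k+1}\le\frac{128h^2+4h}{1-2h}\,s_k\le\frac{s_k}2.\qquad∎$$

## 4. EXAMPLES OF NONCONVERGENCE

By a *cycling example* we mean a complete manifold $M$, a smooth map $f$ and a point $p_0$ such that:

- (1.3) and (1.4) hold on all of $M$;
- (1.1) has a solution;
- Algorithm 1.1 gives $p_1=p_3\ne p_2$.

It suffices to construct such examples on surfaces. Let $V\subseteq\mathbb R^n$ be a subspace and let $f_0:M_0\to V$. Put $M=M_0\times V^\perp$ and $f(z,z')=f_0(z)+z'$. Suppose that at a point $z$,
$$f_0(z)\in K^\circ\quad\text{and}\quad Df_0(z)Df_0(z)^*=I_V. \tag{4.1}$$
By Lemma 2.1, $\|W_{(z,0)}^{-1}\|=1$ and the step at $(z,0)$ is $(-Df_0(z)^*f_0(z),0)$. Also $d(f(z,0),K)=\|f_0(z)\|$. Both Lipschitz estimates pass from $f_0$ to $f$, because geodesics and parallel transport split in a product.

Our surfaces are $\mathbb R^2$ with metrics $dr^2+w(r,\theta)^2d\theta^2$ that are Euclidean near the initial point $0$. The geodesics from $0$ are exactly the rays, and the frame $(\partial_r,w^{-1}\partial_\theta)$ is parallel along them.

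The first lemma prescribes the residual after one step.

**Lemma 4.1.** *Let $0<\lambda<1$, $R>0$ and $0<s<\lambda L_0LR^2/(2(L+L_0))$. There are $R'\in(0,R)$ and a smooth function $\psi$ on $[0,\infty)$, equal to $0$ near $0$ and to $s$ on $[R',\infty)$, such that $z\mapsto\psi(\|z\|)$ has Euclidean gradient of norm at most $\lambda L_0\|z\|$ and Hessian of norm at most $\lambda L$.*

*Proof.* For small $\epsilon>0$, the function $\lambda(\min\{L_0r,L(R-r)\}-\epsilon)_+$ has integral greater than $s$. Mollify it at a scale less than $\epsilon/L$, scale it down to have integral $s$, and call the result $\psi'$. Then $0\le\psi'\le\lambda L_0r$ and $|\psi''|\le\lambda L$. The eigenvalues of the Hessian are $\psi''$ and $\psi'/r$. ∎

### 4.1. Complete manifolds

It is classical that an arc can be made a geodesic by changing the metric near it. We need a version that preserves the rays and loses nothing in the second derivative.

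**Lemma 4.2.** *Let $C$ be a closed arc of a circle with center $o$ and radius $\rho$, with $\langle z,z-o\rangle\ne0$ on $C$. Let $U$ be a neighborhood of $C$ and let $\eta>0$. There are a complete smooth metric $g=dr^2+w^2d\theta^2$ and a smooth map $\Phi:(\mathbb R^2,g)\to\mathbb R^2$ such that:*

(i) *$g$ is Euclidean and $\Phi=\mathrm{id}$ outside a compact subset of $U\setminus\{0\}$;*

(ii) *$C$ is a geodesic, and at its points $g$ is Euclidean, $\Phi=\mathrm{id}$ and $D\Phi=I$;*

(iii) *$\|\Phi(z)-z\|\le\eta$ and $\|D\Phi(z)P_z-I\|\le\eta$, where $P_z$ is parallel transport along the ray from $0$ to $z$, and $P_z=I$ for $z\notin U$;*

(iv) *the covariant second derivative satisfies $\|D^2\Phi\|\le1/\rho+\eta$.*

*Proof.* Shrink $U$ so that $\langle z,z-o\rangle\ne0$ on it. Put $u(z)=\|z-o\|-\rho$ and $\nu=\nabla u$, and let $\mathbf t$ be $\nu$ rotated by a right angle. Write the Euclidean unit angular field as $e=r^{-1}\partial_\theta=a\mathbf t+b\nu$. Then $a\ne0$ on $U$.

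Take $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ near $C$. Take $\chi\in C_c^\infty(\mathbb R)$ with
$$\chi(0)=\chi'(0)=0,\qquad\chi''(0)=1,\qquad|\chi''|\le1.$$
Such a function is obtained by integrating a bump twice and cutting off slowly. Put
$$A=-\frac\zeta{\rho a^2},\qquad Z=\frac\zeta\rho\,\nu+A(2be-b^2\nu).$$
With $g_0$ the Euclidean metric and $\delta>0$ small, define
$$g=g_0+2\delta A\chi'(u/\delta)\,e\otimes e,\qquad\Phi(z)=z+\delta^2\chi(u/\delta)Z.$$
The metric has the required polar form, and (i) holds. Since $w/r=1+O(\delta)$ and $D\Phi=I+O(\delta)$, (iii) holds for small $\delta$.

In Cartesian coordinates the Christoffel form of $g$ is
$$\Gamma(Y,Y')=A\chi''(u/\delta)\big[\langle\nu,Y\rangle\langle e,Y'\rangle e+\langle\nu,Y'\rangle\langle e,Y\rangle e-\langle e,Y\rangle\langle e,Y'\rangle\nu\big]+O(\delta),$$
and the error vanishes where $u=0$. Put $\kappa=\zeta\chi''(u/\delta)/\rho$. Up to this error,
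$$\Gamma(\mathbf t,\mathbf t)=\kappa\nu,\qquad\Gamma(\mathbf t,\nu)=-\kappa\mathbf t,\qquad\Gamma(\nu,\nu)=A\chi''(u/\delta)(2be-b^2\nu).$$
On $C$, the vector $\Gamma(\mathbf t,\mathbf t)=\nu/\rho$ cancels the Euclidean acceleration $-\nu/\rho$. This proves (ii).

Finally,
$$D^2\Phi(Y,Y')=\chi''(u/\delta)\langle\nu,Y\rangle\langle\nu,Y'\rangle Z-\Gamma(Y,Y')+O(\delta).$$
Up to $O(\delta)$, its values on $(\nu,\nu)$, $(\mathbf t,\nu)$ and $(\mathbf t,\mathbf t)$ are $\kappa\nu$, $\kappa\mathbf t$ and $-\kappa\nu$. Identifying $\nu$ with $1$ and $\mathbf t$ with $i$, this bilinear map is $\kappa$ times complex multiplication. Its norm is $|\kappa|\le1/\rho$, and (iv) follows. ∎

**Theorem 4.1.** *Let $T=\tau$ if $K$ satisfies the angle condition, and $T=\pi$ otherwise. If $0<L_0\le L$ and $\xi>0$ satisfy*
$$L_0L\xi^2>2T(1+L_0/L), \tag{4.2}$$
*then there is a cycling example with these values of $L_0$, $L$ and $\xi$.*

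*Proof.* By (4.2), $L^2\xi^2>4T>T^2$. Hence we can choose $\lambda<1$ and $\rho>1/L$ such that
$$s:=T\rho<\min\Big\{\xi,\ \frac{\lambda L_0L\xi^2}{2(L+L_0)}\Big\}.$$
Take $\psi$ and $R'$ from Lemma 4.1 with $R=\xi$. We first construct a map $F:\mathbb R^2\to V$ on the Euclidean plane and a circular arc $C$ of length $s$.

*Case $T=\tau$.* Let $y_1,y_2\in S$ make the angle $\pi-\tau$. Identify their span $V$ with $\mathbb R^2$ so that $y_{1,2}=(-\sin\frac\tau2,\pm\cos\frac\tau2)$. Let
$$C=\{o+\rho(\cos t,\sin t)\mid|t|\le\tau/2\},\qquad z_{1,2}=o+\rho(\cos\tfrac\tau2,\pm\sin\tfrac\tau2),$$
where $o=(x_0,0)$ and $x_0>0$ is chosen so that $\|z_1\|=\xi$. On $C$ we have $\|z\|\ge\xi$ and $\langle z,z-o\rangle>0$.

The tangents at the two endpoints meet at $z_*=o+(\rho/\cos\frac\tau2,0)$. Since $\tan(\tau/2)=\tau$, each tangent segment has the same length as the arc, and $z_i=z_*+sy_i$. Define
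$$F(z)=z-z_*-(s-\psi(\|z\|))y_1.$$
Then $F(z_i)=sy_i$, $F(0)=-z_1$, and $DF=I$ at these three points. The angle between $z_1$ and $(1,0)$ is acute, with sine $(s/\xi)\cos\frac\tau2\le\cos\frac\tau2$. Hence $-z_1$ lies in the cone generated by $y_1$ and $y_2$, and so in $K^\circ$.

*Case $T=\pi$.* Take $y\in S$ and identify $V=\mathbb Ry$ with $\mathbb R$, with $y=1$. Write $z=(x,x')$. For small $\epsilon>0$ put
$$x_1=\sqrt{\xi^2-\epsilon^2},\qquad z_1=(x_1,\epsilon),\qquad o=z_1-(0,\rho),\qquad z_2=z_1-(0,2\rho).$$
Let $C$ be the right half of the circle with center $o$ and radius $\rho$. On $C$ we have $\|z\|\ge x_1>R'$ and $\langle z,z-o\rangle\ge\rho\epsilon$.

Fix a smooth function $\kappa$ that vanishes near $0$ and equals $1$ for $\|z\|\ge R'$. Define
$$F(z)=(1-\kappa(z))\big(\xi-\langle z,z_1\rangle/\xi\big)+\kappa(z)(x_1-x)+\psi(\|z\|).$$
For small $\epsilon$, the Hessian of the sum of the first two terms has norm at most $(1-\lambda)L_0$. We have $F(0)=\xi$, $\nabla F(0)=-z_1/\xi$, $F(z_i)=s$ and $\nabla F(z_i)=(-1,0)$.

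*Conclusion in both cases.* The map $F$ has the following properties:

- $\|DF(z)-DF(0)\|\le L_0\|z\|$ and $\|D^2F\|\le L$;
- on $\{\|z\|>R'\}$ it is affine, with derivative of norm $1$;
- (4.1) holds at $0$, $z_1$ and $z_2$;
- the vector $-DF^*F$ equals $z_1$ at $0$, and at $z_i$ it is the tangent vector of length $s$ pointing into $C$.

Choose a bounded neighborhood $U$ of $C$ whose closure lies in $\{\|z\|>R'\}$ and misses some zero of $F$. On $U$ there is slack in the center estimate. Indeed, $\psi'=0$ there, so
$$\|DF(z)-DF(0)\|\le(1-\lambda)L_0\|z\|\quad\text{for }z\in U.$$
Apply Lemma 4.2 with $\eta$ so small that $\eta\le\lambda L_0R'$, $1/\rho+\eta\le L$ and $\Phi(U)\subset\{\|z\|>R'\}$. Put $f_0=F\circ\Phi$ on $(\mathbb R^2,g)$.

By (i), (iii) and (iv), $f_0$ satisfies (1.3) and (1.4), and it has a zero. The first step follows the ray to $z_1$. By (ii), the second follows $C$ to $z_2$, and the third follows $C$ back to $z_1$. ∎

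### 4.2. Hadamard manifolds

Here the first step overshoots, and the second turns around inside a narrow hyperbolic sector.

**Theorem 4.2.** *Suppose that $K$ has empty interior, and let $\beta>2$. For all sufficiently large $L/L_0$ there is a cycling example on a Hadamard manifold with $L_0L\xi^2=\beta\log(L/L_0)$.*

*Proof.* The cone $K^\circ$ contains a line $V$, which we identify with $\mathbb R$. Multiplying distances and $f$ by $L$, we may assume that $L=1$ and $L_0\to0$. Then $\xi\to\infty$ and $L_0\xi^2\to\infty$.

Fix $\lambda\in(1/2,1)$ with $\lambda^2\beta>2$, and put
$$s=\frac2\lambda\log\xi=\Big(\frac1\lambda+o(1)\Big)\log\frac1{L_0},\qquad R=\xi-s.$$
For small $L_0$, Lemma 4.1 applies and gives $\psi$ and $R'$. Fix smooth functions $\zeta,\kappa$ with values in $[0,1]$ as follows. The function $\zeta$ equals $1$ on $[-10,10]$ and has support in $(-20,20)$. The function $\kappa$ is nondecreasing, equals $0$ on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$.

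*The metric.* Define $\hat w$ by $\hat w(r)=r$ for $r\le R$ and
$$\hat w'/\hat w=\ell(r):=\frac{1-\kappa(r-R)}r+\lambda\kappa(r-R).$$
Since $\ell\ge1/r$ and $\ell'\ge-1/r^2$, we have $\hat w\ge r$ and $\hat w''/\hat w=\ell'+\ell^2\ge0$. For $|\theta|\le\pi$ put
$$w(r,\theta)=r+\zeta(\xi\theta)(\hat w(r)-r).$$
The metric $dr^2+w^2d\theta^2$ dominates the Euclidean metric and has curvature $-w_{rr}/w\le0$. So it defines a Hadamard surface. In the sector
$$\Sigma=\{r>R+1,\ |\theta|<10/\xi\},$$
$w$ is a constant multiple of $e^{\lambda r}$, and the curvature is $-\lambda^2$.

*A first function.* Put
$$F=\xi-r\cos\theta-\psi(r)-Q,\qquad Q=\kappa(r/\xi)\,r\,\zeta(\xi\theta/2)(1-\cos\theta).$$
The angular factor of $Q$ and its first two derivatives are $O(\xi^{-2})$, $O(\xi^{-1})$ and $O(1)$. Moreover $Q=0$ for $r\le\xi/4$. Hence the Euclidean gradient and Hessian of $Q$ are uniformly $O(1/\xi)$.

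The metric is Euclidean outside a closed subset of the open set
$$\{r>\max\{R',\xi/2\},\ |\theta|<20/\xi\}.$$
On this open set $F=\xi-s-r$. There the gradient is $-\partial_r$ in both metrics, and it is parallel along rays in both. The Riemannian Hessian there has norm $w_r/w\le\lambda$. Consequently, on the whole surface,
$$\|DF(z)P_z-DF(0)\|\le\lambda L_0r+O(1/\xi)\mathbf 1_{\{r\ge\xi/4\}},\qquad\|D^2F\|\le\lambda+O(1/\xi). \tag{4.3}$$

*The geodesic.* Put $r_0=\xi-\lambda^{-1}\log\cosh(\lambda s/2)$, so that $r_0\ge\xi-s/2$. For $|t|\le s/2$ define $c(t)$ by
$$r(t)=r_0+\frac1\lambda\log\cosh\lambda t,\qquad\theta(t)=\frac{\tanh\lambda t+\tanh(\lambda s/2)}{\lambda\hat w(r_0)}.$$
For large $\xi$ we have $0\le\theta(t)\le5/\xi$, and $c$ lies in $\Sigma$. Also $r'=\tanh\lambda t$ and $w\theta'=1/\cosh\lambda t$. Thus $c$ has unit speed, $w^2\theta'$ is constant and $r''=ww_r\theta'^2$. So $c$ is a geodesic.

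Its endpoints $z_1=c(-s/2)$ and $z_2=c(s/2)$ lie on $r=\xi$, and $z_1$ lies on the ray $\theta=0$. The unit tangents $u_i$ at $z_i$ pointing into $c$ satisfy
$$\|u_i+\partial_r\|\le2/\cosh(\lambda s/2)\le4/\xi.$$

*Adjusting the gradients.* The unit balls about $z_1$ and $z_2$ are disjoint and lie in $\Sigma$, so they are discs of constant curvature $-\lambda^2$. Define functions supported in these balls by
$$H_i(\exp_{z_i}v)=\zeta(20\|v\|)\,\langle u_i+\partial_r,v\rangle.$$
Their gradients and Hessians are $O(1/\xi)$. Hence $f_0=F+H_1+H_2$ also satisfies (4.3). Since $\lambda<1$ and $L_0\xi^2\to\infty$, (4.3) implies (1.3) and (1.4) for small $L_0$.

Finally,
$$f_0(0)=\xi,\qquad\operatorname{grad}f_0(0)=(-1,0),\qquad f_0(z_i)=-s,\qquad\operatorname{grad}f_0(z_i)=u_i.$$
Thus (4.1) holds at these three points. The first step ends at $z_1$, and the step at $z_i$ is $su_i$, which leads to the other endpoint of $c$. A solution exists because $f_0$ changes sign. ∎

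## 5. SPECIAL CASES AND APPLICATIONS

### 5.1. Optimal Kantorovich type thresholds

Solving (3.1) and (4.2) for $\xi$ gives the first corollary.

**Corollary 5.1.** *For every closed convex cone $K\neq\mathbb R^n$ and all $0<L_0\le L$,*
$$\sqrt{\frac{2\tau}{L_0L}}-\frac{24\tau}L\le b_R\le\sqrt{\frac{2\pi}{L_0L}+\frac{2\pi}{L^2}}.$$
*If $K$ satisfies the angle condition, $\pi$ may be replaced by $\tau$ on the right. If $K$ is a hyperplane or a half-space, $\tau$ may be replaced by $\pi$ on the left. In these cases, respectively,*
$$b_R=\sqrt{\frac{2\tau}{L_0L}}+O(1/L)\qquad\text{and}\qquad b_R=\sqrt{\frac{2\pi}{L_0L}}+O(1/L).$$

**Corollary 5.2.** (i) *If $K$ has empty interior, then as $L/L_0\to\infty$,*
$$1-o(1)\le\frac{L_0L\,b_H^2}{\log(L/L_0)}\le2+o(1).$$
*For a hyperplane the quotient tends to $2$.*

(ii) *If $K$ is a half-space, then $1/24\le L_0b_H\le1/2$.*

(iii) *For every closed convex cone $K\ne\mathbb R^n$, $1/7\le L_0b_E\le1/2$.*

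*Proof.* Assertion (i) follows from Theorems 3.2 and 4.2. The lower bounds in (ii) and (iii) follow from Proposition 3.1. For the upper bounds, take $y\in S$, $M=\mathbb R^n$, $p_0=0$ and
$$f(x)=x+\big(\xi+L_0\langle x,y\rangle^2/2\big)y.$$
If $L_0\xi>1/2$, then $\langle y,f\rangle>0$ everywhere, so (1.1) has no solution. ∎

### 5.2. The center average Lipschitz condition

Let $\mathcal L$ be a positive nondecreasing function on $[0,\infty)$. The center $\mathcal L$-average condition of [9] is (1.3) with right side $\int_0^{l(c)}\mathcal L(u)\,du$. It cannot replace the full condition in [9, Theorem 3.1], however small $\xi$ is required to be.

**Corollary 5.3.** *Let $K\ne\mathbb R^n$ and $\mathcal L$ be given. There are smooth solvable problems (1.1), with arbitrarily small $\xi$, that satisfy the center $\mathcal L$-average condition on the whole manifold and for which Algorithm 1.1 does not converge. If $K$ has empty interior, the manifolds can be taken to be Hadamard.*

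*Proof.* Condition (1.3) with $L_0=\mathcal L(0)$ implies the center $\mathcal L$-average condition. Keep this $L_0$ fixed and let $L\to\infty$ in Theorems 4.1 and 4.2. ∎

**Remark 5.1.** The thresholds are worst cases over classes of manifolds, and the manifolds in Section 4 depend on $L_0$ and $L$. On a fixed manifold, a criterion involving its geometry may allow a larger $\xi$. We have not determined the leading constant of $b_R$ for cones outside the two families in Corollary 5.1, nor that of $b_H$ for cones other than hyperplanes.
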